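# Spectrum-Adaptive Convergence in Electric Vehicle Smart Charging

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many price broadcasts are needed to steer a population of plug-in electric vehicles to its aggregative equilibrium. The vehicles have strongly convex quadratic costs and compact convex constraints, the price is affine in the average demand, and the controller observes only the average response. We propose a control law with memory that converges globally and exponentially, with time constant $O(\min_k\{k+\sqrt{\mu_{k+1}}\})$. Here $\mu_1\ge\mu_2\ge\dots$ are the eigenvalues of a flexibility matrix of the fleet, which the controller need not know. Up to a universal constant, this time constant is never larger than those of accelerated gradient and cutting-plane methods, and it can be much smaller than both. If the constraint sets have bounded average dimension, it grows at most as the cube root of the price sensitivity, rather than the square root, for every horizon and population size. For reducing the error by a constant factor, the bound is optimal among deterministic laws up to a logarithmic factor. We count communication rounds, not arithmetic at the controller.

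## 1 Introduction

Uncoordinated charging of many plug-in electric vehicles (PEVs) can overload the grid, while centralized scheduling requires private data from every user. Price-based coordination avoids both problems. A controller announces a price, the vehicles plan their charging, and the controller revises the price after observing the average plan [2–4]. Each revision involves the whole fleet, so the number of rounds is a natural measure of efficiency.

Grammatico [1, Theorem 6.1] showed that a Krasnoselskij price update converges exponentially at a rate independent of the population size. Its time constant, that is, the number of rounds per constant-factor reduction of the error bound, is of order $(1+\ell)^2$. Here $\ell$ bounds the sensitivity of the resulting price to the announced one.

This update is gradient descent on a smooth strongly convex function, so better rates follow from the optimization literature. Silver step sizes give order $(1+\ell)^{0.7864\ldots}$ [5], which is sharp for deterministic predetermined steps [6, 7]. Adaptive or random steps improve the exponent slightly [8, 9]. With memory, accelerated methods give order $\sqrt{1+\ell}$ [10, 11], and cutting-plane methods give order $n$, the number of charging intervals [12, 17]. A single method covering both regimes appears in [13]. The benchmark is therefore the smaller of $n$ and the square root of the condition number.

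Our main contribution is to replace this benchmark by
$$\nu=\min_{0\le k\le n}\{k+\sqrt{\mu_{k+1}}\}.$$
The choices $k=0$ and $k=n$ recover the two known orders. In between, the $k$ most sensitive price directions contribute additively, and only the remaining directions enter the square root. The controller knows neither $k$ nor these directions.

Such bounds are classical for conjugate gradients on linear systems [14]. Spectrum-dependent bounds are also known for objectives with Lipschitz Hessian [15], but charging constraints make the Hessian discontinuous. Nesting accelerated and cutting-plane methods [16] requires a known splitting of the variables and multiplies the two costs. To our knowledge, the additive bound is new for convex functions with no regularity beyond a Lipschitz gradient.

Several ingredients are borrowed. Cuts through a centroid go back to Levin and Newman [17], and centroids of a restricted prior are used in learning theory [18]. We use accuracy certificates as in [19], and stages and averaged query points as in accelerated level methods [20]. The closest algorithmic idea is that of Bubeck and Lee [21], who combine cutting-plane centers with first-order methods. Our new step is to show that the cut normals are controlled by a short curve. A Gaussian small-ball estimate then limits the number of cuts.

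Sect. 2 states the problem. Sect. 3 presents the control law, its convergence guarantee and a lower bound. Sect. 4 gives examples, and Sects. 5 and 6 conclude. All proofs are in the Appendix.

### Basic Notation

$\|\cdot\|$ is the Euclidean norm, $\|x\|_Q^2:=x^\top Qx$, and $\preceq$ is the semidefinite order. The dimension of a convex set is that of its affine hull. $C$ denotes a universal constant whose value may change between occurrences.

### Probability Notation

$\mathcal N(p,\Sigma)$ is the Gaussian measure with mean $p$ and covariance $\Sigma$, and $\zeta\sim\mathcal N(0,I)$. We use two published results.

- **Grünbaum's inequality** [22, Lemma 5.12]. Under a log-concave probability density on $\mathbb R^n$, every closed half-space containing the mean has probability at least $1/\mathrm e$.
- **Šidák's inequality** [23]. For centered jointly Gaussian variables $X_1,\dots,X_r$ and numbers $a_i>0$, we have $\mathbb P(|X_i|\le a_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le a_i)$. This extends to countable families by taking limits.

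## 2 Semi-decentralized Smart Charging of a Vehicle Fleet

### 2.1 Problem Statement

We use the model of [1], with $N$ agents and $n$ charging intervals. Agent $i$ answers a price $\rho\in\mathbb R^n$ with
$$u^{i\star}(\rho):=\arg\min_{u\in\mathcal U^i}J^i(u,\rho).$$

**Standing Assumption 1** *Constraints.* Each $\mathcal U^i\subset\mathbb R^n$ is nonempty, compact and convex. □

**Standing Assumption 2** *Costs.* $J^i(u,\rho)=\frac12u^\top Q^iu+c^{i\top}u+\rho^\top u$, where $Q^i$ is symmetric and $Q^i\succeq qI$ for some $q>0$. □

Given $a>0$ and $b,d\in\mathbb R^n$, define the average response, the pricing map and the residual by
$$\mathcal A(\rho):=\frac1N\sum_{i=1}^Nu^{i\star}(\rho),\qquad \mathcal P(u):=a(d+u)+b,\qquad F(\rho):=\rho-\mathcal P(\mathcal A(\rho)).$$
In round $t$, the controller broadcasts $\rho(t)$ and observes only $\mathcal A(\rho(t))$. It seeks a fixed point of $\mathcal P\circ\mathcal A$. We set $\ell:=a/q$.

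**Remark 1** In [1], $\ell$ is defined as $a\bar q/q$, where $Q^i\preceq\bar qI$. However, for $n=1$ and $Q^i=q$, the response has slope $-1/q$ wherever it is interior. Thus $\bar q/q$ need not be a Lipschitz constant when $\bar q<1$. In comparisons, we read [1, Theorem 6.1] with $\ell=a/q$. □

Let $m_i:=\dim\mathcal U^i$, and let the columns of $E^i\in\mathbb R^{n\times m_i}$ be an orthonormal basis of the span of $\mathcal U^i-\mathcal U^i$. The *flexibility matrix* is
$$H:=I+\frac aN\sum_{i=1}^NM^i,\qquad M^i:=E^i\big(E^{i\top}Q^iE^i\big)^{-1}E^{i\top},$$
with $M^i:=0$ if $m_i=0$. We write $\|\cdot\|_*:=\|\cdot\|_{H^{-1}}$.

**Lemma 1** There is a convex function $f$ with $\nabla f=F$ such that, for all $v,w\in\mathbb R^n$,
$$\tfrac12\|w-v\|^2\le f(w)-f(v)-F(v)^\top(w-v)\le\tfrac12\|w-v\|_H^2,\tag{1}$$
$$f(w)-f(v)-F(v)^\top(w-v)\ge\tfrac12\|F(w)-F(v)\|_*^2.\tag{2}$$
The unique minimizer $\bar\rho$ of $f$ is the unique fixed point of $\mathcal P\circ\mathcal A$. □

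For the relation of $\bar\rho$ to Nash equilibria and social optima, see [1, Sect. 6.2.2].

### 2.2 On the Spectrum of the Flexibility Matrix

Let $\mu_1\ge\dots\ge\mu_n\ge1$ be the eigenvalues of $H$, and put $\mu_{n+1}:=1$. Define
$$\nu:=\min_{0\le k\le n}\{k+\sqrt{\mu_{k+1}}\},\qquad \bar m:=\frac1N\sum_{i=1}^Nm_i.$$

**Proposition 1** *Bounds independent of the population size.* We have $\mu_1\le1+\ell$ and
$$\nu\le\min\{\sqrt{\mu_1},\ n+1,\ 1+2(\bar m\ell)^{1/3}\}.\qquad\square$$

## 3 Spectrum-Adaptive Convergence of Smart Charging Control

The controller first converts its observations into an error certificate. With $g_s:=F(\rho(s))$, let
$$\varphi_s(z):=g_s^\top(\rho(s)-z)-\tfrac12\|\rho(s)-z\|^2,\qquad \Delta_t:=\max_{z\in\mathbb R^n}\min_{s\le t}\varphi_s(z).$$
This is a convex quadratic program with a unique solution $z_t$. Its optimality conditions give convex weights $\alpha_s$, supported on the indices with $\varphi_s(z_t)=\Delta_t$, such that $\sum_s\alpha_s\nabla\varphi_s(z_t)=0$. Set $\hat y_t:=\sum_s\alpha_s\rho(s)$. We call $(\Delta_t,z_t,\hat y_t)$ the *certificate*, and omit the subscript for the latest one.

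**Definition 1** *Central point.* Let $\gamma$ be a nondegenerate Gaussian measure and $\mathcal Z$ a polyhedron with nonempty interior. A point $x$ is central if $\gamma(\mathcal Z\cap\mathcal H)\ge\gamma(\mathcal Z)/3$ for every closed half-space $\mathcal H$ containing $x$. □

By Grünbaum's inequality, the mean of $\gamma$ conditioned on $\mathcal Z$ is central. With this choice, the following law is deterministic.

---

**Algorithm 1** Price control by Gaussian cuts, with parameter $B\ge0$

*Initialization:* Broadcast $\rho(0)$, compute the certificate, and set $K\leftarrow2$. If at any time $\Delta=0$, broadcast $z$ from then on.

1. *New epoch.* Set $\varepsilon\leftarrow\Delta$, $j\leftarrow1$, $T\leftarrow0$ and $\mathcal Z\leftarrow\mathbb R^n$.
2. *New stage.* Set $p\leftarrow z$, $y\leftarrow\hat y$ and $\gamma\leftarrow\mathcal N(p,\frac\varepsilon KI)$.
3. While $\Delta>\varepsilon/2$:
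   - (a) Choose a central point $x$ for $\gamma$ and $\mathcal Z$. Broadcast $\rho=(1-\frac1K)y+\frac1Kx$.
   - (b) Receive $\mathcal A(\rho)$, compute $g=F(\rho)$, update the certificate, and set $T\leftarrow T+1$.
   - (c) If $\Delta>\varepsilon/2$ still holds, call the round *regular* and do the following. Compute $D:=g^\top(x-y)$ and $\omega:=\varepsilon/\max\{\varepsilon,D\}$. Set $y\leftarrow y+\frac\omega K(x-y)$. If $D\ge-\varepsilon/4$, add the cut $g^\top(\,\cdot-x)\le0$ to $\mathcal Z$.
   - (d) If $T>22K(j+B)$, set $K\leftarrow2K$ and go to Step 1.
4. Raise the right-hand side of each cut added in this stage from $0$ to $\varepsilon/2$. Set $\varepsilon\leftarrow\varepsilon/2$ and $j\leftarrow j+1$, and go to Step 2.

---

**Theorem 1** (Spectrum-adaptive exponential convergence) Under Standing Assumptions 1 and 2, Algorithm 1 with $B=\frac12\log_2(1+\ell)$ is well defined. For all $\rho(0)\in\mathbb R^n$ and $t\ge0$, it satisfies
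$$\|\rho(t)-\bar\rho\|\le C(1+\ell)^2\exp\!\Big(-\frac t{C\nu}\Big)\|\rho(0)-\bar\rho\|,\tag{3}$$
where $C$ is a universal constant. □

Thus relative accuracy $\delta\le1/2$ takes $O(\nu\log\frac{1+\ell}\delta)$ broadcasts. By Proposition 1, this is $O\big((1+\bar m\ell)^{1/3}\log\frac{1+\ell}\delta\big)$ for all $n$ and $N$.

The choice $B=0$ requires no information about the agents.

**Corollary 1** (Model-free exponential convergence) Under the same assumptions, Algorithm 1 with $B=0$ satisfies (3) with $\nu$ replaced by
$$\min\{\sqrt{\mu_1},\ 1+2(\bar m\ell)^{1/3},\ \nu(1+\ln\mu_1)\}.\qquad\square$$

**Remark 2** The messages and the agents' computations are the same as in [1]. The controller does more work: it stores past observations, solves a quadratic program and finds a central point. The sizes of these problems do not involve $N$. We assume exact arithmetic and have not optimized $C$, which is large. □

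The next result adapts the classical chain construction [10, 12]. A *deterministic law* may use all past observations, the data $n,N,a,b,d,q$, the dimensions $m_i$ and the eigenvalues of $H$.

**Proposition 2** *Lower bound.* Let $r,m\ge1$ and $n\ge2r+1$ be integers. For every deterministic law started at $\rho(0)=0$, there is a game satisfying the Standing Assumptions with
$$m_i\le m,\qquad \ell\le2r^3/m+4r^2,\qquad \mu_1\le1+4r^2,\qquad \mu_{r+1}=1,$$
such that $\|\rho(t)-\bar\rho\|>\frac14\|\rho(0)-\bar\rho\|$ for all $t\le r/2$. □

**Remark 3** Prescribe any spectrum with index $\nu\ge4$, and take $m=r=\lfloor\nu/4\rfloor$. Then $n\ge\nu-1\ge2r+1$, and the prescribed eigenvalues satisfy $\sqrt{\mu_r}\ge\nu-r+1\ge3r+1$. The eigenvalues of the game in Proposition 2 are therefore dominated by the prescribed ones, and this game requires $\Omega(\nu)$ rounds.

Likewise, for $\ell\ge6$ and $n\ge3$, the largest admissible $r$ gives the lower bound $\Omega(\min\{\sqrt\ell,n,(m\ell)^{1/3}\})$ for agents of dimension at most $m$. For a fourfold error reduction, Theorem 1 matches both bounds up to a factor $O(\log(2+\ell))$. In particular, the exponent $1/3$ cannot be lowered. □

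## 4 Illustrative Examples

Suppose each vehicle can charge or discharge only while plugged in. Let $\pi_1\ge\dots\ge\pi_n$ be the fractions of the fleet plugged in during the $n$ intervals, sorted in decreasing order. The matrix $qM^i$ is bounded above by the coordinate projector onto the plug-in intervals of agent $i$. Hence $\mu_j\le1+\ell\pi_j$ and $\bar m\le\sum_j\pi_j$.

| Occupancy profile | Bound on $\nu$ | Obtained from |
|---|---|---|
| $\sum_j\pi_j\le m$ | $1+2(m\ell)^{1/3}$ | Proposition 1 |
| $\pi_j\le j^{-2}$ | $1+2\ell^{1/4}$ | $k=\min\{n,\lfloor\ell^{1/4}\rfloor\}$ |
| $\pi_j\le2^{1-j}$ | $3+\log_2(1+\ell)$ | $k=\min\{n,\lceil\log_2(1+\ell)\rceil\}$ |

Each row allows $\pi_1=1$. In that case, the Lipschitz constant of $F$ can equal $1+\ell$: take $Q^i=qI$, $c^i=0$ and symmetric box constraints. For $n\ge\sqrt\ell$ and large $\ell$, the benchmark of Sect. 1 then has order $\sqrt\ell$ in all three rows.

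When the spectrum is flat, Theorem 1 gives no gain in order over that benchmark.

## 5 Conclusion

For strongly convex quadratic costs, compact convex constraints and affine pricing, average responses suffice for exponential convergence with time constant $O(\nu)$. The costs of cutting planes and of acceleration add, even though the controller does not know which price directions call for which method.

## 6 Outlook: Computation and Joint Constraints

We have not bounded the arithmetic cost of Algorithm 1. Since $1/3<1/\mathrm e$, Definition 1 leaves room for approximate means obtained by log-concave sampling [22]. The logarithmic gap in Remark 3 also remains open. Finally, the joint constraints of [1, Sect. 6.6] are not covered, because their multipliers can destroy the strong convexity in (1).

## Appendix

### Proof of Lemma 1

Let $V^i(v):=\min_{u\in\mathcal U^i}J^i(u,v)$. Fix $v,w$ and put $\bar u:=u^{i\star}(v)$. By optimality, $J^i(u,v)\ge V^i(v)+\frac12\|u-\bar u\|_{Q^i}^2$ on $\mathcal U^i$. Therefore
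$$J^i(u,w)\ge V^i(v)+\bar u^\top(w-v)+\Big[(u-\bar u)^\top(w-v)+\tfrac12\|u-\bar u\|_{Q^i}^2\Big].$$
The minimum of the bracket over $u-\bar u$ in the range of $E^i$ is $-\frac12\|w-v\|_{M^i}^2$. Also, $V^i(w)\le J^i(\bar u,w)=V^i(v)+\bar u^\top(w-v)$. Thus
$$0\le V^i(v)+\bar u^\top(w-v)-V^i(w)\le\tfrac12\|w-v\|_{M^i}^2.$$
Summing over $i$ gives (1) for $f(v):=\frac12\|v-ad-b\|^2-\frac aN\sum_iV^i(v)$. By (1), $f$ is differentiable and strongly convex with gradient $F$. Its unique minimizer is the unique zero of $F$.

The function $f-F(v)^\top(\cdot)$ is minimized at $v$. Comparing its value at $v$ with the upper bound that (1) gives at $w-H^{-1}(F(w)-F(v))$ proves (2). ∎

Adding (2) to itself with $v$ and $w$ exchanged gives
$$\|F(w)-F(v)\|_*^2\le(F(w)-F(v))^\top(w-v).\tag{4}$$
In particular, $F$ is $\mu_1$-Lipschitz.

### Proof of Proposition 1

Since $M^i\preceq E^iE^{i\top}/q$, we have $\mu_1\le1+\ell$ and $\operatorname{tr}(H-I)\le\tau:=\bar m\ell$. Taking $k=n$ gives $\nu\le n+1$.

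For $\mu\ge1$ and $B\ge0$, define
$$k(\mu):=\#\{i:\mu_i>\mu\},\qquad \Lambda(\mu):=\sum_{\mu_i>\mu}\ln\frac{\mu_i}\mu,\qquad \nu_B:=\min_{\mu\ge1}\Big\{\sqrt\mu+k(\mu)+\frac{\Lambda(\mu)}{1+B}\Big\}.$$
The minimum exists by lower semicontinuity and coercivity. We claim that
$$\nu\le\nu_B\le\nu_0\le\min\{\sqrt{\mu_1},\ 1+2\tau^{1/3}\}.\tag{5}$$
The first inequality follows from $\mu_{k(\mu)+1}\le\mu$, and the second is immediate. Taking $\mu=\mu_1$ gives $\nu_0\le\sqrt{\mu_1}$, which also settles the case $\tau=0$.

For $\tau>0$, take $\mu=1+\tau^{2/3}$. Then $\sqrt\mu\le1+\tau^{1/3}$, and $1+\ln x\le x$ gives
$$k(\mu)+\Lambda(\mu)\le\sum_{\mu_i>\mu}\frac{\mu_i}\mu\le\sum_{\mu_i>\mu}\frac{\mu_i-1}{\mu-1}\le\tau^{1/3}.\qquad∎$$

### Proof of Theorem 1

We begin with the certificate.

**Lemma 2** For all $t$, we have $0\le\Delta_{t+1}\le\Delta_t\le\Delta_0=\frac12\|g_0\|^2$ and $f(\hat y_t)-f(\bar\rho)\le\Delta_t$. Moreover, $\|z-z_t\|^2\le2\Delta_t$ for $z=\bar\rho$ and for $z=z_{t'}$ with $t'\ge t$.

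*Proof.* By (1), $\varphi_s(\bar\rho)\ge f(\rho(s))-f(\bar\rho)\ge0$, so $\Delta_t\ge0$. Monotonicity and the value of $\Delta_0$ are immediate. The choice of the weights gives
$$\sum_s\alpha_s\varphi_s(z)=\Delta_t-\tfrac12\|z-z_t\|^2.$$
The left side is nonnegative at $\bar\rho$ and at $z_{t'}$. At $\bar\rho$, it is at least $f(\hat y_t)-f(\bar\rho)$ by convexity. ∎

If $\Delta=0$, then $z=\bar\rho$ and all later errors vanish. We therefore consider only broadcasts made while $\Delta>0$. A stage may contain no rounds, but only finitely many such stages occur consecutively. Throughout, $\Delta\le\varepsilon$.

The next lemma is a special case of Talagrand's small-ball bound, see [24]. We include the standard chaining proof.

**Lemma 3** There is a universal constant $C_0$ such that every polygonal curve in $\mathbb R^n$ that starts at $0$ and has length at most $L$ satisfies
$$\mathbb P\big(|v^\top\zeta|\le1\text{ for all }v\text{ on the curve}\big)\ge\mathrm e^{-C_0L}.$$

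*Proof.* Parametrize the curve by a 1-Lipschitz map $v:[0,L]\to\mathbb R^n$. For $l\in\mathbb Z$, let $a_l:=2^{-|l|/2}/6$, so that $\sum_la_l<1$.

For each dyadic interval $[s,s']\subseteq[0,L]$ of length $2^l$, require $|(v(s')-v(s))^\top\zeta|\le a_l$. There are at most $2^{-l}L$ such intervals. Each requirement has probability at least $1-\exp(-a_l^24^{-l}/2)$.

If all requirements hold, the binary expansion of $s$ and continuity give $|v(s)^\top\zeta|\le\sum_la_l<1$ for every $s\in[0,L]$. Šidák's inequality proves the claim with
$$C_0:=-\sum_{l\in\mathbb Z}2^{-l}\ln\big(1-\exp(-2^{-|l|-2l}/72)\big).$$
The terms are $O(l2^{-l})$ as $l\to\infty$ and $O(2^{|l|}\exp(-2^{|l|}/72))$ as $l\to-\infty$. Hence $C_0<\infty$. ∎

Now fix an epoch, so that $K$ is fixed. Its stage $i$ has level $\varepsilon_i=2^{1-i}\varepsilon_1$. At any given moment, let $T_i$ and $R_i$ be the numbers of regular rounds and of cuts made so far in stage $i$.

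For a regular round $s$, let $x_s,D_s,\omega_s$ be the quantities in Step 3, and let $\varepsilon(s)$ be its level. Write $y_s$ and $y_s^+$ for the values of $y$ before and after the update. Put $h_s:=F(y_s)$ and $h_s^+:=F(y_s^+)$. These two vectors are used only in the analysis.

**Lemma 4** We have $T_i\le4K+5R_i$. Moreover, there is a closed polygonal curve through $0$, of $\|\cdot\|_*$-length at most $4(2K+T_i)\sqrt{\varepsilon_i/K}$, that contains $h_s^+$ and $h_s^++\omega_s(g_s-h_s^+)$ for every regular round $s$ of stage $i$.

*Proof.* Consider one regular round, drop the indices, and let $D':=h^{+\top}(x-y)$. By (2),
$$\tfrac12\|h^+-h\|_*^2\le f(y)-f(y^+)+\frac\omega KD'.$$
Since $\rho-y^+=\frac{1-\omega}K(x-y)$, inequality (4) gives $\|g-h^+\|_*^2\le\frac{1-\omega}K(D-D')$. If $\omega<1$, this implies $D\ge D'$. If $\omega=1$, then $D=D'$. In both cases, $\frac12\omega^2\|g-h^+\|_*^2\le\frac\omega K(D-D')$.

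Adding the two bounds and using $\omega D=\min\{D,\varepsilon\}$, we obtain
$$\tfrac12\|h^+-h\|_*^2+\tfrac12\|\omega(g-h^+)\|_*^2\le f(y)-f(y^+)+\frac{\min\{D,\varepsilon\}}K.$$
The stage starts from a point $\hat y$ with $f(\hat y)-f(\bar\rho)\le\varepsilon_i$. A regular round without a cut has $D<-\varepsilon_i/4$. Summing over the regular rounds therefore gives
$$\frac12\sum_s\Big(\|h_s^+-h_s\|_*^2+\|\omega_s(g_s-h_s^+)\|_*^2\Big)\le\varepsilon_i\Big(1+\frac{R_i}K-\frac{T_i-R_i}{4K}\Big).\tag{6}$$
The left side is nonnegative, which proves the first claim.

Next, form a tree with the edge from $0$ to $F(\hat y)$ and, for each $s$, the edges from $h_s$ to $h_s^+$ and from $h_s^+$ to $h_s^++\omega_s(g_s-h_s^+)$. By (2), $\|F(\hat y)\|_*^2\le2\varepsilon_i$. Together with (6), this bounds the sum of the squared edge lengths by $2\varepsilon_i(2K+T_i)/K$.

There are $2T_i+1\le2(2K+T_i)$ edges. By Cauchy–Schwarz, their total length is at most $2(2K+T_i)\sqrt{\varepsilon_i/K}$. Traversing each edge twice gives the curve. ∎

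Fix any $\mu\ge1$, write $k=k(\mu)$ and $\Lambda=\Lambda(\mu)$, and define
$$\Phi:=-\ln\gamma(\mathcal Z),\qquad L_j:=\frac{64\sqrt\mu}K\sum_{i\le j}2^{(i-j)/2}(2K+T_i).$$

**Lemma 5** The polyhedron $\mathcal Z$ always has nonempty interior, and the following statements hold.

1. Each cut increases $\Phi$ by at least $0.4$.
2. During stage $j$, we have $\Phi\le K+\Lambda/2+C_0L_j$.
3. Passing from stage $j$ to stage $j+1$ decreases $\Phi$ by at most $1.02K+2.2k+C_0L_j$.

*Proof.* Consider a moment in stage $j$, and put $\sigma^2:=\varepsilon_j/K$.

*An interior point.* Let $z^\circ$ be the certificate point after the latest regular round of this stage, or $z^\circ:=p$ if there is none. By Lemma 2, $\|z^\circ-p\|^2\le2\varepsilon_j$.

A cut from the current stage has right-hand side $0$ and satisfies $\varphi_s(z^\circ)>\varepsilon(s)/2$. An older cut has right-hand side $\varepsilon(s)/2$ and satisfies $\varphi_s(z^\circ)\ge0$. Also,
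$$g_s^\top(x_s-z^\circ)=(1-\tfrac1K)D_s+g_s^\top(\rho(s)-z^\circ)\ge(1-\tfrac1K)D_s+\varphi_s(z^\circ).$$
Since $D_s\ge-\varepsilon(s)/4$ and $K\ge2$, the slack $\beta_s$ of any stored cut at $z^\circ$ satisfies
$$\beta_s\ge(1-\tfrac1K)D_s+\frac{\varepsilon(s)}2\ge\frac{\max\{\varepsilon(s),D_s\}}4=\frac{\varepsilon(s)}{4\omega_s}.\tag{7}$$
Thus $z^\circ$ is interior to $\mathcal Z$, and the algorithm is well defined.

*Proof of 1.* A new cut has $g_s\ne0$, because $\varphi_s(z^\circ)>0$. Its boundary passes through a central point, so it retains at most $2/3$ of the mass. Finally, $\ln(3/2)>0.4$.

*A symmetric set.* Define
$$\mathcal S:=\{\xi:\ |g_s^\top\xi|\le\varepsilon(s)/(8\omega_s)\text{ for all stored cuts }s\}.$$
We claim that every symmetric matrix $\Gamma$ with $\Gamma^2\preceq\mu H^{-1}$ satisfies
$$\mathbb P(\sigma\Gamma\zeta\in\mathcal S)\ge\mathrm e^{-C_0L_j}.\tag{8}$$
For each $i\le j$, apply the map $v\mapsto16\sigma\Gamma v/\varepsilon_i$ to the curve of Lemma 4, and concatenate the images at $0$. Since $\|\Gamma v\|\le\sqrt\mu\|v\|_*$, the total Euclidean length is at most $L_j$.

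On the event in Lemma 3, every point $v$ of the $i$th original curve satisfies $|v^\top\sigma\Gamma\zeta|\le\varepsilon_i/16$. The identity
$$\omega_sg_s=\big[h_s^++\omega_s(g_s-h_s^+)\big]-(1-\omega_s)h_s^+$$
then shows that $\sigma\Gamma\zeta\in\mathcal S$, proving (8).

We also use a shift inequality. If $\Pi$ is an orthogonal projector, $\eta$ lies in its range and $\varsigma>0$, then symmetry of $\mathcal S$ gives
$$\mathbb P(\eta+\varsigma\Pi\zeta\in\mathcal S)=\mathrm e^{-\frac{\|\eta\|^2}{2\varsigma^2}}\,\mathbb E\Big[\mathbf 1_{\mathcal S}(\varsigma\Pi\zeta)\cosh\frac{\eta^\top\zeta}\varsigma\Big]\ge\mathrm e^{-\frac{\|\eta\|^2}{2\varsigma^2}}\,\mathbb P(\varsigma\Pi\zeta\in\mathcal S).\tag{9}$$

*Proof of 2.* By (7), $z^\circ+\mathcal S\subseteq\mathcal Z$. Hence (9) gives $\gamma(\mathcal Z)\ge\mathrm e^{-K}\mathbb P(\sigma\zeta\in\mathcal S)$.

Let $\Gamma$ have the eigenvectors of $H$ and the eigenvalues $\min\{1,\sqrt{\mu/\mu_i}\}$. Since $0\prec\Gamma\preceq I$, the density of $\zeta$ is everywhere at least $\det\Gamma=\mathrm e^{-\Lambda/2}$ times that of $\Gamma\zeta$. Applying (8) proves statement 2.

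*Proof of 3.* Consider the end of stage $j$. Let $\mathcal Z'$ and $\gamma'=\mathcal N(p',\frac{\sigma^2}2I)$ be the polyhedron and measure that start stage $j+1$. By (7), Step 4 increases each slack at $z^\circ$ to at most $3\beta_s$. Also, $|g_s^\top\xi|\le\beta_s/2$ on $\mathcal S$. Consequently,
$$X'\in\mathcal Z',\ \ \xi\in\mathcal S\quad\Longrightarrow\quad X:=z^\circ+\tfrac16(X'-z^\circ)+\xi\in\mathcal Z.\tag{10}$$

Let $\Pi$ project onto the eigenspaces of $H$ with eigenvalues at most $\mu$, so that $I-\Pi$ has rank $k$. Put
$$\eta:=p-\tfrac16(5z^\circ+p'),\qquad \varsigma^2:=\tfrac{71}{72}\sigma^2.$$
By Lemma 2, both $z^\circ$ and $p'$ lie within $\sqrt{2\varepsilon_j}$ of $p$. Thus $\|\eta\|^2\le2\varepsilon_j$.

Take $X'\sim\gamma'$ and, independently, $\xi:=\Pi\eta+\varsigma\Pi\zeta$. Then
$$X\sim\mathcal N\Big(p-(I-\Pi)\eta,\ \ \sigma^2\Pi+\frac{\sigma^2}{72}(I-\Pi)\Big).$$
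This law and $\gamma$ have the same factor on the range of $\Pi$. Completing the square on the complementary subspace shows that the ratio of their densities is at most $72^{k/2}\exp(\|(I-\Pi)\eta\|^2/(2\varsigma^2))$.

Using (10), (9), and (8) with $\Gamma=(\varsigma/\sigma)\Pi$, we obtain
$$\gamma'(\mathcal Z')\,\mathrm e^{-\frac{\|\Pi\eta\|^2}{2\varsigma^2}-C_0L_j}\le\mathbb P(X\in\mathcal Z)\le72^{k/2}\,\mathrm e^{\frac{\|(I-\Pi)\eta\|^2}{2\varsigma^2}}\,\gamma(\mathcal Z).$$
Statement 3 follows because $\|\eta\|^2/(2\varsigma^2)\le\frac{72}{71}K\le1.02K$ and $\frac12\ln72\le2.2$. ∎

**Lemma 6** Let $C_1:=\max\{30,\,22000\,C_0\}$. If $K\ge C_1\nu_B$, then Step 3(d) never doubles $K$.

*Proof.* Choose $\mu$ attaining $\nu_B$. At a moment in stage $j$, put $T':=\sum_{i\le j}T_i$ and $R:=\sum_{i\le j}R_i$. The epoch starts with $\Phi=0$, so Lemma 5 gives
$$0.4R\le j(1.02K+2.2k)+\frac\Lambda2+C_0\sum_{i\le j}L_i.$$
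The assumption on $K$ implies $k\le K/30$ and $\Lambda\le K(1+B)/30$. Summing the geometric series also gives
$$C_0\sum_{i\le j}L_i\le\frac{220\,C_0\sqrt\mu}K(2Kj+T')\le0.01(2Kj+T').$$
Hence $0.4R\le1.14K(j+B)+0.01T'$. By Lemma 4,
$$T'\le4Kj+5R\le18.25K(j+B)+T'/8,$$
so $T'\le21K(j+B)$. Each stage has at most one round that is not regular. Thus $T\le T'+j\le22K(j+B)$. ∎

We now complete the proof, at first for arbitrary $B\ge0$. By Lemma 6, $K\le2C_1\nu_B$ at all times.

*Decay of the level.* Let round $t\ge1$ take place at level $\varepsilon$. Denote the parameters of the epochs so far by $K_e$, and their latest stage counters by $j_e$. Step 4 has been executed $G:=\sum_e(j_e-1)$ times. Starting an epoch never increases the level, so $\varepsilon\le2^{-G}\Delta_0$.

By Step 3(d), epoch $e$ contains at most $22K_e(j_e+B)+1\le23K_e(j_e+B)$ of the rounds $1,\dots,t$. Since the $K_e$ double,
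$$t\le46\,C_1\nu_B\big(G+2(1+B)\big).$$
It follows that
$$\varepsilon\le4^{1+B}\,2^{-t/(46C_1\nu_B)}\,\Delta_0.\tag{11}$$

*Distance of the broadcast price.* The price $\rho(t)$ is a convex combination of the initial point $\hat y$ of its stage and the central points chosen in that stage. By Lemma 2 and (1), both $\hat y$ and $p$ lie within $\sqrt{2\varepsilon}$ of $\bar\rho$.

For a central point $x\ne p$, consider the half-space $\{v:(x-p)^\top(v-x)\ge0\}$. Its $\gamma$-measure is at least $\gamma(\mathcal Z)/3$ and at most $\exp(-K\|x-p\|^2/(2\varepsilon))$. Statement 2 of Lemma 5, with $\mu=\mu_1$ and $T_i\le t$, therefore gives
$$\|x-p\|^2\le\frac{2\varepsilon}K(\ln3+\Phi)\le C\sqrt{\mu_1}\,(1+t)\,\varepsilon.$$
Thus $\|\rho(t)-\bar\rho\|\le C\mu_1^{1/4}\sqrt{(1+t)\varepsilon}$.

Insert (11) and use $\Delta_0\le\frac12\mu_1^2\|\rho(0)-\bar\rho\|^2$. Half of the exponential decay absorbs $\sqrt{1+t}$, at the cost of a factor $C\sqrt{\nu_B}\le C\mu_1^{1/4}$, by (5). We conclude that
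$$\|\rho(t)-\bar\rho\|\le C\,2^B\mu_1^{3/2}\exp\!\Big(-\frac t{C\nu_B}\Big)\|\rho(0)-\bar\rho\|.\tag{12}$$
This also holds for $t=0$.

*Choice of $B$.* Let $k$ attain $\nu$, and take $\mu=\mu_{k+1}$ in the definition of $\nu_B$. This gives
$$\nu_B\le\nu\Big(1+\frac{\ln\mu_1}{1+B}\Big).\tag{13}$$
For $B=\frac12\log_2(1+\ell)$, we have $\nu_B\le3\nu$ and $2^B\mu_1^{3/2}\le(1+\ell)^2$. Hence (12) implies (3). ∎

### Proof of Corollary 1

Set $B=0$ in (12), and bound $\nu_0$ by (5) and (13). ∎

### Proof of Proposition 2

*The game.* Let $e_1,\dots,e_{r+1}$ be orthonormal vectors, chosen below, and put $v_j:=e_j-e_{j+1}$. Split $\{1,\dots,r\}$ into $N:=2\lceil r/(2m)\rceil$ possibly empty groups $G_i$, each containing at most $m$ indices of the same parity. Within a group, the $v_j$ are orthogonal. Set
$$\mathcal U^i:=\Big\{\sum_{j\in G_i}x_jv_j:\ |x_j|\le1\Big\},\quad Q^i:=I,\quad c^i:=0,\quad a:=2Nr^2,\quad d:=0,\quad b:=e_1,$$
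with $q=1$. Writing $\operatorname{sat}$ for the projection onto $[-1,1]$, we obtain
$$F(\rho)=\rho-e_1+2r^2\sum_{j=1}^r\operatorname{sat}(v_j^\top\rho/2)\,v_j,\qquad H=I+r^2\sum_{j=1}^rv_jv_j^\top.$$
The last sum is a path Laplacian, of rank $r$ and norm at most $4$. Together with $N\le r/m+2$, this gives the stated parameter bounds.

*The equilibrium.* Since $\|H^{-1}e_1\|\le1$, no saturation occurs at $H^{-1}e_1$. Hence $\bar\rho=H^{-1}e_1=\sum_js_je_j\ne0$. Summing the coordinates $j+1,\dots,r+1$ of $H\bar\rho=e_1$ gives
$$r^2(s_j-s_{j+1})=\sum_{i>j}s_i,\qquad j=1,\dots,r.$$
By backward induction, all $s_j$ have the same sign and $|s_{j+1}|\le|s_j|\le(1+1/r)|s_{j+1}|$. Any two of them are therefore within a factor $\mathrm e$ of each other.

*The choice of basis.* Fix $e_1$ in advance. For $t=1,\dots,r$, once the law has produced $\rho(t)$, choose a unit vector $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to $\rho(1),\dots,\rho(t)$. This is possible because $n\ge2r+1$.

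Then $\rho(t)\perp e_j$ for all $j>t$. The response to $\rho(t)$ depends only on $e_1,\dots,e_{t+1}$, so all answers agree with the final game. For $t\le r/2$,
$$\|\rho(t)-\bar\rho\|^2\ge\sum_{j>t}s_j^2\ge\frac{\|\bar\rho\|^2}{2\mathrm e^2}>\frac{\|\rho(0)-\bar\rho\|^2}{16}.\qquad∎$$
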